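# Conditioning and linear convergence of convex piecewise linear stochastic programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shapiro, Homem-de-Mello and Kim attached a condition number $\kappa$ to the unique solution of a convex piecewise linear stochastic program in order to predict a Monte Carlo sample size. We show that $\kappa$ also governs a rate of linear convergence. For problems on a bounded full-dimensional polyhedron in $\mathbb R^m$, we construct a center of gravity method that takes one subgradient from each sampled scenario. Given bounds on $\kappa$ and on the scale of the problem, it reaches accuracy $\varepsilon$ with prescribed probability using $O((1+\kappa)\,m\log(m+1)\log(1/\varepsilon))$ subgradients as $\varepsilon\to0$. The factor $\log(m+1)$ disappears if the directional derivatives at the solution have bounded kurtosis and $\kappa\ge\log^3(m+1)$. For $\kappa\ge1$ and small failure probability, every method that uses each scenario once needs about $2\kappa m\log(1/\varepsilon)$ subgradients in the worst case. Only subgradient evaluations are counted, not arithmetic.

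**Key words.** stochastic programming – condition number – center of gravity method – linear convergence – oracle complexity

## 1. Introduction

We study the problem

$$\operatorname*{Min}_{x\in S}\ \{f(x):=\mathbb E[h(x,\boldsymbol\xi)]\},\tag{1.1}$$

where $S\subset\mathbb R^m$ and $\boldsymbol\xi$ has distribution $P$ with support $\Xi$. The following assumptions are made throughout.

(A1) Each function $h(\cdot,\xi)$ is the maximum of finitely many affine functions.
(A2) The set $S$ is a bounded polyhedron with nonempty interior.
(A3) The set $\Xi$ is finite, and (1.1) has a unique optimal solution $x_0$.

For such problems the sample average approximation (SAA) returns exactly $x_0$, except on an event whose probability decays like $e^{-\beta N}$ in the sample size $N$ [16]. Shapiro, Homem-de-Mello and Kim [17] defined a condition number $\kappa$ as the largest squared coefficient of variation of the directional derivatives of $h$ at $x_0$. By a second order expansion they obtained $\beta\approx1/(2\kappa)$, and a sample size estimate of order $\kappa\log\ell$, where $\ell$ is the number of directions to be checked.

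Elsewhere in numerical analysis, a condition number also tells how much work an iterative method spends on each digit of the answer. We ask whether $\kappa$ does so. In two-stage programming the natural unit of work is the solution of one second stage problem. Accordingly, a *call* at $x\in S$ draws a new independent scenario $\boldsymbol\xi$ and returns $h(x,\boldsymbol\xi)$ and a subgradient $g(x,\boldsymbol\xi)\in\partial h(x,\boldsymbol\xi)$. Here $g$ is an arbitrary fixed measurable selection. A method knows $S$ and sees the answers to its calls.

It is not clear that the number of calls should be related to $\kappa$ at all. The number $\kappa$ describes the problem only at $x_0$, which a method may never visit. It involves only second moments, and it does not bound the ratio of the steepest slope of $f$ to the flattest.

Nevertheless, we show that in the worst case one digit of $x_0$ costs on the order of $\kappa m$ calls, for $\kappa\ge1$. The upper and lower bounds differ by at most a factor of order $\log(m+1)$. They agree up to an absolute constant when the directional derivatives have bounded kurtosis and $\kappa\ge\log^3(m+1)$. The constant $1/(2\kappa)$ reappears in the lower bound, as the amount of information about $x_0$ that one call can carry.

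Let us compare this with earlier work. Restarted stochastic subgradient methods converge linearly at sharp minima [3, 18]; see also [1] for scenarios with a common minimizer. The cost per digit in [3, 18] is, up to logarithms, the squared ratio of a Euclidean bound on the subgradients to the modulus of sharpness. This can be smaller than $\kappa m$ on well scaled problems. It is not bounded by any function of $\kappa$ and $m$, even after a linear change of variables, as the deterministic function $\max\{x,-tx\}$ with large $t$ shows.

Stochastic cutting plane methods [11, 19] remove the polynomial dependence on the Lipschitz constant. The closest result is that of Marsden, O'Carroll, Sidford and Zhang [11], who observed that a cut needs to be accurate only in the direction of $x_0$. Their bounds hide polylogarithmic factors and require Euclidean bounds on the noise at every point. They are larger by a factor $m$ when a variance bound replaces light tails. Methods of this type take batches so large that all cuts are valid simultaneously, so the batch size grows with the required accuracy. If only $\kappa$ is known and batches are averaged, the batch size must be proportional to the number of cuts (section 4).

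In our method the batch size does not depend on the accuracy, and wrong cuts are tolerated. It is a version of the center of gravity method [9, 12] in which a cut lowers a density instead of deleting a half-space. That idea comes from probabilistic bisection [6, 7], and log-concave densities were used in this way for contextual search in [13]. Our center resembles the average tilted by learning rates in [5]. Our penalty is related to the leaky hinge loss used for learning with label noise [4]. The lower bound uses Fano's inequality, as in [15].

We write $n:=m+1$, $z_+:=\max\{z,0\}$ and $z_-:=(-z)_+$. The tangent cone to $S$ at $x_0$ is $T_S(x_0)$. Directional derivatives are denoted by $f'(x_0,d)$ and $\eta(d,\xi):=h'_\xi(x_0,d)$. Logarithms are natural, and $c,C$ are positive absolute constants whose values may change.

## 2. Condition number and number of calls

We have $\mathbb E\,\eta(d,\boldsymbol\xi)=f'(x_0,d)$, and this number is positive for every nonzero $d\in T_S(x_0)$.

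**Definition 1.** *The condition number of problem* (1.1) *is*

$$\kappa:=\sup_{d\in T_S(x_0)\setminus\{0\}}\frac{\operatorname{Var}[\eta(d,\boldsymbol\xi)]}{[f'(x_0,d)]^2}.\tag{2.1}$$

In [17] the maximum is taken over a finite set of directions which suffices to verify optimality of $x_0$ for every sample. Definition 1 gives the largest value that such a set can produce. To see this, cut $T_S(x_0)$ into finitely many pointed polyhedral cones on which all functions $\eta(\cdot,\xi)$ are linear. On each cone the mean of $\eta(d,\boldsymbol\xi)$ is linear in $d$ and its standard deviation is sublinear. Hence the supremum is attained on an extreme ray, and the extreme rays form such a set.

We need three more quantities. Let $\tau\ge2$ be any number such that

$$\mathbb E\big[\eta(d,\boldsymbol\xi)_+\mathbf 1_{E}\big]\le\tfrac12f'(x_0,d)\quad\text{whenever } d\in T_S(x_0)\text{ and }P(E)\le1/\tau.\tag{2.2}$$

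This is not an additional assumption, since by the Cauchy–Schwarz inequality one can always take

$$\tau=4(1+\kappa).\tag{2.3}$$

If the kurtosis bound

$$\mathbb E[\eta(d,\boldsymbol\xi)^4]\le\varrho\,\big(\mathbb E[\eta(d,\boldsymbol\xi)^2]\big)^2,\qquad d\in T_S(x_0),\tag{2.4}$$

holds, then Hölder's inequality allows $\tau=(16\varrho)^{1/3}(1+\kappa)^{2/3}$. The other two quantities will appear only inside logarithms:

$$L:=\sup_{x\in S}\mathbb E\Big[\max_{y\in S}\langle g(x,\boldsymbol\xi),y-x\rangle\Big],\qquad \mu:=\min\{f'(x_0,d):d\in T_S(x_0),\ \|d\|_\infty=1\}.$$

In Theorem 1 and Corollary 1 one may replace $\kappa$ and $L$ by upper bounds, and $\mu$ by a lower bound.

**Theorem 1.** *Suppose that* (A1)–(A3) *hold, and let $\varepsilon>0$ and $\alpha\in(0,1/2]$. Given $\kappa,\tau,L,\varepsilon$ and $\alpha$, the method of section 3 makes at most*

$$C\,(1+\kappa+\tau\log n)\;n\,\log\frac{n(1+L/\varepsilon)}{\alpha}\tag{2.5}$$

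*calls. With probability at least $1-\alpha$ it returns a point $\widehat x\in S$ such that $f'(x_0,\widehat x-x_0)\le\varepsilon$, and hence $\|\widehat x-x_0\|_\infty\le\varepsilon/\mu$.*

By (2.3), the first factor in (2.5) is always at most $C(1+\kappa)\log n$. Under (2.4) it is at most $C(1+\kappa)$ as soon as $1+\kappa\ge\varrho\log^3n$.

Distinct fractions with denominators at most $D$ differ by at least $D^{-2}$. Taking $\varepsilon=\mu/(3D^2)$ and rounding therefore gives the exact solution.

**Corollary 1.** *Suppose, in addition, that $\mu$ is given and that the coordinates of $x_0$ are fractions with denominators at most a given number $D$. Then $x_0$ can be found, with probability at least $1-\alpha$, using at most*

$$C\,(1+\kappa+\tau\log n)\,n\log\big(nD(1+L/\mu)/\alpha\big)$$

*calls.*

We turn to the lower bound. For a real $K\ge1$ and an integer $D\ge1$, let $\mathcal P$ be the class of problems satisfying (A1)–(A3) with

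$$S=[0,1]^m,\qquad x_0\in\{0,\tfrac1D,\dots,1\}^m,\qquad\kappa\le K,\qquad\mu\ge1,\qquad L\le3m\sqrt K.$$

Let $\mathcal P_3$ be the subclass for which (2.4) holds with $\varrho=3$.

**Theorem 2.** *Suppose that a possibly randomized method makes at most $N$ calls and, for every problem in $\mathcal P_3$, returns a point with $\|\widehat x-x_0\|_\infty<1/(2D)$ with probability at least $1-\alpha$. Then*

$$N\ \ge\ 2K\big[(1-\alpha)\,m\log(D+1)-\log2\big].\tag{2.6}$$

Let $N^*(\cdot)$ be the least number of calls with which $x_0$ can be found, with probability at least $3/4$, for every problem in a class. Corollary 1 and Theorem 2 together give the following.

**Corollary 2.** *If $D\ge2mK$, then*

$$c\,Km\log D\ \le\ N^*(\mathcal P_3)\ \le\ N^*(\mathcal P)\ \le\ C\,Km\log n\,\log D.$$

*If also $K\ge\log^3n$, then $N^*(\mathcal P_3)\le C\,Km\log D$.*

Theorem 1 is proved in section 3 and Theorem 2 in section 4. The reason why a local quantity can control a global method is the chain of inequalities

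$$\langle g(x,\xi),x-x_0\rangle\ \ge\ h(x,\xi)-h(x_0,\xi)\ \ge\ \eta(x-x_0,\xi),\tag{2.7}$$

which follows from convexity. The left side may have an arbitrarily large variance, but it dominates a variable whose squared coefficient of variation is at most $\kappa$. To exploit this, the method must be monotone in the left side. It must also work without knowing the size of the right side.

## 3. A center of gravity method with soft cuts

The state of the method is a continuous convex function $F:S\to(0,\infty)$, which is large at points that appear unlikely to be optimal. Let $(r,X)$ be a random pair with density proportional to $r^me^{-rF(x)}$ on $(0,\infty)\times S$. The normalizing constant is $m!\,W(F)$, where

$$W(F):=\int_SF(x)^{-n}\,dx.$$

Define the center of $F$ and, for $a\in\mathbb R^m$, a random variable $z_a$ and a norm by

$$\bar x(F):=\frac{\mathbb E[rX]}{\mathbb E[r]},\qquad z_a:=r\langle a,X-\bar x(F)\rangle,\qquad\|a\|_F:=(\mathbb E z_a^2)^{1/2}.$$

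Then $\bar x(F)\in S$, $\mathbb Ez_a=0$, and $\|\cdot\|_F$ comes from an inner product. Cuts will be made with the function

$$\Psi(z_1,\dots,z_b):=\sum_jz_j+\Big(\sum_jz_j\Big)_++\Big(\sum_j(z_j)_+^2\Big)^{1/2},$$

which is convex, positively homogeneous and nondecreasing in each argument.

Set

$$\theta:=\tfrac1{80},\qquad\gamma:=\tfrac{\theta}{32},\qquad p:=\frac{\gamma}{8n},\qquad k:=\lceil4\log(1/p)\rceil,\qquad b:=\big\lceil\max\{68^2(1+\kappa),\,2k\tau\}\big\rceil.$$

Let $T$ be the least positive integer such that

$$T\ \ge\ \frac{8n}{\gamma}\log\Big(\frac3\alpha+\frac{108\,LT}{\alpha^2\varepsilon}\Big),\tag{3.1}$$

and let $\delta:=\alpha\varepsilon e^{-pT}/12$. Start from the constant function $F_0\equiv b\delta$. Round $t=1,\dots,T$ consists of four steps.

1. Put $x_t:=\bar x(F_{t-1})$ and $\|\cdot\|:=\|\cdot\|_{F_{t-1}}$.
2. Make $b$ calls at $x_t$ (the *pilot*). Let $M$ be the $k$-th largest norm of the subgradients obtained.
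3. Make $b$ more calls at $x_t$, obtaining $g_1,\dots,g_b$. Put $a_j:=g_j$ if $\|g_j\|\le M$, and $a_j:=Mg_j/\|g_j\|$ otherwise.
4. With $A:=\|\sum_ja_j\|$ and $Q:=(\sum_j\|a_j\|^2)^{1/2}$, put

$$w_t:=\frac{\theta}{\max\{\theta,\ M+A+Q\}},\qquad F_t(x):=F_{t-1}(x)+w_t\,\Psi\big(\langle a_1,x-x_t\rangle,\dots,\langle a_b,x-x_t\rangle\big).\tag{3.2}$$

Call a round *full* if $w_t=1$, and *damped* otherwise. The output $\widehat x$ is a centerpoint of the points $x_t$ of the full rounds, counted with multiplicity. This means that every closed half-space containing $\widehat x$ contains at least a fraction $1/n$ of those points. A centerpoint always exists [14]. If there is no full round, the output is arbitrary.

The proof rests on two effects. A damped round usually reduces $W$ by a constant factor, so there cannot be many damped rounds. A full round at a poor point usually lowers $F(x_0)$ in expectation, and since $F(x_0)$ stays positive, there cannot be many of these either. We begin with the first effect.

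**Proposition 1.** *Let $F$ be as above, with center $\bar x$ and norm $\|\cdot\|$. Let $a_1,\dots,a_b\in\mathbb R^m$, define $A$ and $Q$ as in step 4, and let $w\ge0$ satisfy $y:=w(A+Q)\le\theta$. Then the function $F^+(x):=F(x)+w\Psi(\langle a_1,x-\bar x\rangle,\dots,\langle a_b,x-\bar x\rangle)$ is continuous and convex, and*

$$(1-\theta)F\le F^+\le(1+2\theta)F\ \text{ on }S,\qquad W(F^+)\le(1-y/16)\,W(F).\tag{3.3}$$

*Proof.* The vector $(rX,r)$ has density proportional to $e^{-\widetilde F}$ on the convex cone generated by $S\times\{1\}$, where $\widetilde F(rx,r):=rF(x)$. The function $\widetilde F$ is convex and positively homogeneous, hence subadditive. Thus $(rX,r)$ is log-concave, and so is its linear image $z_a$.

A real log-concave variable $Z$ with mean $0$ and variance $1$ has density at most $1$, and $P(|Z|>t)\le e^{1-t}$ for $t\ge0$ [10, section 5]. The first fact gives $\mathbb E|Z|\ge1/4$. Together with the second, it yields

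$$\mathbb EZ_+\ge\tfrac18,\qquad\mathbb E\big[Z^2e^{\theta|Z|}\big]\le\frac{2e}{(1-\theta)^3}\le6.\tag{3.4}$$

We claim that

$$|\langle a,x-\bar x\rangle|\le\|a\|\,F(x),\qquad x\in S,\ a\in\mathbb R^m.\tag{3.5}$$

We may assume that $v:=\langle a,x-\bar x\rangle>0$. Translation by $t(x,1)$, $t>0$, maps the cone into itself and raises $z_a$ by $tv$. By subadditivity it multiplies the density by at least $e^{-tF(x)}$. Therefore

$$e^{-tF(x)}P(z_a>0)\ \le\ P(z_a>tv)\ \le\ e^{1-tv/\|a\|}.$$

Letting $t\to\infty$ proves (3.5). It follows that $-wAF\le F^+-F\le w(2A+Q)F$, which gives the first part of (3.3). Continuity and convexity of $F^+$ are clear.

Next, $W(F^+)/W(F)=\mathbb Ee^{-u}$, where $u:=w\Psi(z_{a_1},\dots,z_{a_b})$. Put $a:=\sum_ja_j$. By (3.4) and Jensen's inequality for the Euclidean norm,

$$\mathbb Eu\ \ge\ w\,\mathbb E(z_a)_++w\Big(\sum_j\big[\mathbb E(z_{a_j})_+\big]^2\Big)^{1/2}\ \ge\ y/8.$$

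By Minkowski's inequality, $(\mathbb Eu^2)^{1/2}\le w(2A+Q)\le2y$. Since $u\ge wz_a$, we have $u_-\le w|z_a|$, and so $\mathbb E[u_-^2e^{u_-}]\le6y^2$ by (3.4). The inequality $e^{-u}\le1-u+\frac12(u_+^2+u_-^2e^{u_-})$ now gives

$$\mathbb Ee^{-u}\le1-y/8+5y^2\le1-y/16.\qquad\square$$

For the second effect we have to deal with the dependence between the weight $w_t$ and the subgradients that it multiplies. The next result shows that this dependence costs only a constant factor.

**Proposition 2.** *Let $M\ge0$ be fixed, and let $(a_j,Y_j)$, $j=1,\dots,b$, be i.i.d. pairs, where $a_j$ lies in a Euclidean space and $\|a_j\|\le M$. Suppose that $\nu:=\mathbb EY_1\ge0$ and $\mathbb EY_1^2\le\sigma^2$. Define $w$ as in* (3.2). *Then*

$$\mathbb E\big[w\,\Psi(-Y_1,\dots,-Y_b)\big]\ \le\ \big(-b\nu+17\sigma\sqrt b\,\big)\,\mathbb Ew.$$

*Proof.* Write $w=\theta/B$ with $B:=\max\{\theta,M+A+Q\}$. Let $B^{(j)}$ and $w^{(j)}$ be the same quantities computed with $a_j$ replaced by $0$. They are independent of $(a_j,Y_j)$. We have $|B-B^{(j)}|\le2\|a_j\|\le2M$, and both $B$ and $B^{(j)}$ are at least $M$. Hence

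$$\tfrac13w\le w^{(j)}\le3w,\qquad|w-w^{(j)}|\le2w^{(j)}\|a_j\|/B.\tag{3.6}$$

Put $V_j:=Y_j-\nu$, $V:=\sum_jV_j$, $G:=\sum_jw^{(j)}V_j^2$ and $\Sigma:=b\sigma^2\,\mathbb Ew$. By independence and (3.6),

$$\mathbb EG\le3\Sigma,\qquad\mathbb E\Big[w\sum_jY_j^2\Big]\le9\Sigma.\tag{3.7}$$

Since $\mathbb E[V_jw^{(j)}(V-V_j)]=0$ for each $j$,

$$\mathbb E[wV^2]=\mathbb EG+\mathbb E\Big[V\sum_j(w-w^{(j)})V_j\Big].$$

By (3.6), the Cauchy–Schwarz inequality and $Q\le B$,

$$\sum_j|w-w^{(j)}|\,|V_j|\ \le\ \frac{2Q}{B}\Big(\sum_j(w^{(j)}V_j)^2\Big)^{1/2}\ \le\ 2(3wG)^{1/2}.$$

Consequently $\mathbb E[wV^2]\le3\Sigma+6(\Sigma\,\mathbb E[wV^2])^{1/2}$, which implies $\mathbb E[wV^2]\le49\Sigma$.

Because $\nu\ge0$, we have

$$\Psi(-Y_1,\dots,-Y_b)\le-b\nu+2|V|+\Big(\sum_jY_j^2\Big)^{1/2}.$$

Multiply by $w$ and take expectations. By the Cauchy–Schwarz inequality and (3.7), the last two terms contribute at most $(14+3)(\Sigma\,\mathbb Ew)^{1/2}=17\sigma\sqrt b\,\mathbb Ew$. $\square$

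*Proof of Theorem 1.* In every round $w_t(A+Q)\le\theta$. By Proposition 1, each $F_t$ is therefore positive, continuous and convex, and $W(F_t)$ is nonincreasing in $t$. Write $s_t:=f'(x_0,x_t-x_0)\ge0$.

*Exceptional rounds.* Fix a round and condition on the earlier ones. Call the pilot *good* if its value $M$ satisfies $P(\|g(x_t,\boldsymbol\xi)\|>M)\le1/\tau$, where $\boldsymbol\xi$ is a new scenario. Let $q\ge0$ be the least number with $P(\|g(x_t,\boldsymbol\xi)\|>q)\le1/\tau$. Then $P(\|g(x_t,\boldsymbol\xi)\|\ge q)\ge1/\tau$, so the number of pilot norms that are at least $q$ is binomial with mean at least $2k$. If this number is at least $k$, the pilot is good. By Chernoff's bound, the pilot fails to be good with probability at most $e^{-k/4}\le p$.

Call the round *idle* if $\|g_j\|<M$ for all $j$. Rank the $2b$ norms of the round, breaking ties at random. In an idle round the $k$ largest all come from the pilot. By exchangeability this has probability at most $\binom bk/\binom{2b}k\le2^{-k}\le p$.

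Call a round *exceptional* if it is idle or its pilot is not good, and let $I$ be the number of such rounds. Each round is exceptional with conditional probability at most $2p$, so $\mathbb Ee^{I}\le e^{4pT}\le e^{T/(8n)}$. By (3.1),

$$P\big(I\ge T/(4n)\big)\le e^{-T/(8n)}\le\alpha/3.\tag{3.8}$$

*Damped rounds.* If a round is not idle, some $a_j$ has norm $M$, so that $M\le Q$. If it is also damped, then $w_t(A+Q)\ge\theta/2$, and (3.3) gives $W(F_t)\le(1-\gamma)W(F_{t-1})$. Let $J$ be the number of damped rounds that are not idle. Then

$$e^{-\gamma J}\ \ge\ \frac{W(F_T)}{W(F_0)}\ \ge\ \Big(\frac{b\delta}{\max_SF_T}\Big)^{n}.$$

Since $w_t\le1$, one round increases $\max_SF$ by at most $3\sum_j\max_{y\in S}\langle g_j,y-x_t\rangle$. This bound is nonnegative and has expectation at most $3bL$. By Markov's inequality, with probability at least $1-\alpha/3$ we have $\max_SF_T\le b\delta+9bLT/\alpha$. On this event the definitions of $\delta$, $p$ and $T$ give

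$$J\ \le\ \frac n\gamma\Big[pT+\log\Big(1+\frac{108\,LT}{\alpha^2\varepsilon}\Big)\Big]\ \le\ \frac T4.\tag{3.9}$$

*The value at $x_0$.* Condition on the earlier rounds and on a good pilot in round $t$. Let $\boldsymbol\xi^1,\dots,\boldsymbol\xi^b$ be the scenarios of step 3. Write $a_j=\lambda_jg_j$, where $\lambda_j=1$ if $\|g_j\|\le M$ and $\lambda_j=M/\|g_j\|$ otherwise. Put

$$\eta_j:=\eta(x_t-x_0,\boldsymbol\xi^j),\qquad Y_j:=\lambda_j\eta_j.$$

By (2.7), $\langle a_j,x_0-x_t\rangle\le-Y_j$. By (2.1), $\mathbb EY_j^2\le(1+\kappa)s_t^2$. Moreover $Y_j\ge\eta_j-(\eta_j)_+\mathbf 1_{\{\|g_j\|>M\}}$, so (2.2) gives $\mathbb EY_j\ge s_t/2$. Since $\Psi$ is nondecreasing and $b\ge68^2(1+\kappa)$, Proposition 2 yields

$$\mathbb E\big[F_t(x_0)-F_{t-1}(x_0)\big]\le-\tfrac14bs_t\,\mathbb Ew_t.$$

If the pilot is not good, we still have $F_t(x_0)\le(1+2\theta)F_{t-1}(x_0)$ by (3.3), and this case has conditional probability at most $p$. Let $\chi_t$ be the indicator of a good pilot, and set

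$$R_t:=F_t(x_0)+\frac b4\sum_{i\le t}\chi_iw_is_i.$$

Combining the two cases, we get $\mathbb ER_t\le\mathbb ER_{t-1}+p\,\mathbb EF_{t-1}(x_0)\le(1+p)\,\mathbb ER_{t-1}$. Thus $\mathbb ER_T\le e^{pT}b\delta=\alpha b\varepsilon/12$. With probability at least $1-\alpha/3$ we therefore have $R_T\le b\varepsilon/4$. All terms of $R_T$ are nonnegative, so on this event

$$s_t\le\varepsilon\quad\text{in every full round with a good pilot.}\tag{3.10}$$

*The output.* With probability at least $1-\alpha$ we have $I<T/(4n)$, (3.9) and (3.10). The number of full rounds is then at least $T-J-I>T/2$. Fewer than $T/(4n)$ of them have $x_t$ outside the closed convex set

$$U:=\{x\in S:f'(x_0,x-x_0)\le\varepsilon\}.$$

If $\widehat x\notin U$, some closed half-space contains $\widehat x$ and misses $U$. This half-space contains the points $x_t$ of more than $T/(2n)$ full rounds, which is a contradiction. Hence $\widehat x\in U$.

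Finally, the method makes $2bT$ calls, and $b\le C(1+\kappa+\tau\log n)$. Put $\Lambda:=\log(n(1+L/\varepsilon)/\alpha)\ge1$. For $T=\lceil Cn\Lambda\rceil$, the logarithm in (3.1) is at most $[3+\log(111(C+1))]\Lambda$. So (3.1) holds for a large enough absolute constant $C$, and (2.5) follows. $\square$

## 4. Examples

Our first example is a piecewise linear version of the problem of locating the apex of a round cone from noisy slopes. It establishes the lower bound.

*Proof of Theorem 2.* Let $\sigma$ be a large positive integer, and put

$$\lambda:=\sigma/\sqrt K,\qquad R:=\lambda+\sqrt m,\qquad\mathcal V:=\{v\in\mathbb Z^m:\|v\|_2\le R\}.$$

Let $\boldsymbol\xi=(\zeta_1,\dots,\zeta_m,\omega)$ have independent components. Each $\zeta_i$ is a binomial $B(4\sigma^2,1/2)$ variable minus its mean, so that it has variance $\sigma^2$. The variable $\omega$ is uniform on $\{1,\dots,\sigma^2\}$. For $u\in\{0,1/D,\dots,1\}^m$ define

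$$h_u(x,\xi):=\frac1\lambda\Big[\max_{v\in\mathcal V}\langle v,x-u\rangle+\langle\zeta,x\rangle+\frac\omega D\Big].\tag{4.1}$$

The subgradient returned is $(v+\zeta)/\lambda$, where $v$ is the first maximizer in a fixed ordering of $\mathcal V$.

We check that these problems belong to $\mathcal P_3$. Rounding the coordinates of $Rd/\|d\|_2$ toward zero shows that $\max_{v\in\mathcal V}\langle v,d\rangle\ge\lambda\|d\|_2$. Hence $x_0=u$, $f'(x_0,d)\ge\|d\|_2$ and $\mu\ge1$. Also

$$\eta(d,\boldsymbol\xi)=f'(x_0,d)+\langle\zeta,d\rangle/\lambda.$$

The last term has variance $K\|d\|_2^2$, so $\kappa\le K$. It is a weighted sum of independent symmetric signs, so its fourth moment is at most three times its squared variance. This gives (2.4) with $\varrho=3$. Finally, for large $\sigma$,

$$L\le\sup_x\mathbb E\|g(x,\boldsymbol\xi)\|_1\le(R\sqrt m+m\sigma)/\lambda\le3m\sqrt K.$$

Now let $u$ be uniform on the grid. Condition on the internal randomness of the method and on the earlier answers. The next query is then fixed, and $v$ is a function of $u$. The answer is equivalent to the integer vector

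$$\big(v+\zeta,\ \omega-\langle v,Du\rangle\big).$$

Let $H$ denote entropy. Given $u$, the answer has entropy $mH(\zeta_1)+\log\sigma^2$. Without conditioning on $u$, its last component takes at most $\sigma^2+2DR\sqrt m$ values. An integer variable with variance $s$ has entropy at most $\frac12\log(2\pi e(s+\frac1{12}))$ [2]. Therefore

$$H(v_i+\zeta_i)\le\tfrac12\log(2\pi e\sigma^2)+\frac{\mathbb Ev_i^2+1/12}{2\sigma^2}.$$

It follows that the mutual information between $u$ and the answer is at most

$$\frac{R^2+m/12}{2\sigma^2}+m\Big[\tfrac12\log(2\pi e\sigma^2)-H(\zeta_1)\Big]+\log\Big(1+\frac{2DR\sqrt m}{\sigma^2}\Big).\tag{4.2}$$

As $\sigma\to\infty$, the first term tends to $1/(2K)$ and the third to zero. The second tends to zero by the asymptotics of the binomial entropy [8].

The output of the method identifies $u$ with probability at least $1-\alpha$. By Fano's inequality and the chain rule [2], the quantity $(1-\alpha)m\log(D+1)-\log2$ is at most $N$ times (4.2). Letting $\sigma\to\infty$ gives (2.6). $\square$

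The second example shows why the cuts are soft. Let $S=[-1,1]$, $|u|<1$ and

$$h(x,\xi)=2|x-u|+\xi x,$$

where $\boldsymbol\xi$ takes each of the values $\pm t$ with probability $1/(2t^2)$ and is zero otherwise. For every $t\ge1$ we have $\kappa=1/4$, $\mu=2$ and $L\le6$. Theorem 1 therefore gives $O(\log(1/\varepsilon))$ calls, uniformly in $t$.

Consider instead bisection according to the sign of an average of $b$ subgradients, and take $t=2b+1$. At any $x\ne u$, the sign is wrong whenever exactly one of the $b$ scenarios is nonzero and it points the wrong way. This has probability

$$\frac{b}{2t^2}\Big(1-\frac1{t^2}\Big)^{b-1}\ge\frac1{21b}.$$

To keep $u$ through $T$ cuts with high probability, uniformly in $t$, one thus needs $b$ of order at least $T$. The total is then of order at least $\log^2(1/\varepsilon)$.

Our last example concerns integer data, for which $D$, $L$ and $\mu$ can be eliminated from Corollary 1. Suppose that the affine pieces of all functions $h(\cdot,\xi)$, and the inequalities defining $S$, have integer coefficients of absolute value at most $\Gamma$. Put $\Delta:=m!\,(2\Gamma)^m$.

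Consider the hyperplanes through $x_0$ that either bound $S$ or equate two pieces of the same function $h(\cdot,\xi)$. Their normals span $\mathbb R^m$, since otherwise $f$ would be affine on a feasible segment centered at $x_0$. By Cramer's rule we may take $D=\Delta$. Applied to the vertices of $S$, the same rule gives $L\le2m\Gamma\Delta$.

These hyperplanes cut $T_S(x_0)$ into pointed cones on which $f'(x_0,\cdot)$ is linear. Each extreme ray has an integer generator $d$ with $\|d\|_\infty\le\Delta$. For such $d$ the variable $\eta(d,\boldsymbol\xi)$ is integer valued, and hence

$$f'(x_0,d)\le\mathbb E[\eta(d,\boldsymbol\xi)^2]\le(1+\kappa)[f'(x_0,d)]^2.$$

So $f'(x_0,d)\ge1/(1+\kappa)$ for every generator, which gives $\mu\ge1/((1+\kappa)\Delta)$. By Corollary 1 and (2.3), given $\kappa$ and $\Gamma$, the exact solution is found with probability at least $1-\alpha$ after at most

$$C(1+\kappa)\,n\log n\,\Big[m\log(2m\Gamma)+\log\frac{1+\kappa}{\alpha}\Big]$$

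calls. The number of scenarios and their probabilities enter this bound only through $\kappa$.

## 5. Conclusions

The condition number of [17] was introduced to predict the sample size of the SAA method, through an approximation of a large deviations rate. We have shown that it also determines, without approximation, how fast a convex piecewise linear program can be solved by methods that use each scenario once. For $\kappa\ge1$, the worst case cost of one digit lies between $c\,\kappa m$ and $C\kappa m\log(m+1)$ calls. It is of order $\kappa m$ when the kurtosis is bounded and $\kappa\ge\log^3(m+1)$.

Three limitations should be noted. First, we do not know whether the factor $\log(m+1)$ is necessary in general. In our proof it arises because a misleading pilot may raise $F(x_0)$ by a constant factor, and must therefore have probability of order $1/m$. Second, Theorem 2 does not cover methods that evaluate the same scenario at several points, as the SAA method does. Third, the method is not proposed for computation in its present form. Its constants are large, and we have not analyzed the effect of computing the centers, norms and centerpoint approximately.
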